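# Actions Say Enough: Sharp Regret for Learning the Quantal Stackelberg Equilibrium with a Farsighted Follower

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a leader who repeatedly commits to a policy in a Markov game of horizon $H$. A farsighted follower answers with an entropy-regularized best response at inverse temperature $\eta$, and his reward is never revealed. The known regret bound for this problem, due to Chen, Wang and Yang (2023), assumes a linear constraint that makes the reward identifiable and has an additive term exponential in $\eta H^2$. We remove the constraint, answering their question, and improve their bound under general function approximation.

For $d$-dimensional linear games with a known transition kernel, we show that optimistic maximum likelihood estimation has regret $\tilde O\big(dH^2\sqrt T+\mathrm{poly}(d,H,\eta)\,e^{2\eta H}\big)$ over $T$ episodes. Lower bounds show that both the rate $dH^2\sqrt T$ and the exponent $2\eta H$ are optimal in the worst case. With an unknown kernel the exponent is unchanged, and the $\sqrt T$ term becomes linear in $\eta$, which we also prove necessary. The analysis rests on a performance difference lemma that uses only the identifiable part of the follower's reward.

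## 1 Introduction

In a leader-follower Markov game, the leader announces a policy and the follower optimizes against it. A boundedly rational follower is commonly modeled by the quantal response, which solves an entropy-regularized control problem. The best commitment against this response defines the quantal Stackelberg equilibrium (QSE). Chen, Wang and Yang (2023) asked how a leader can learn it when she sees the follower's actions but not his rewards.

For a *myopic* follower, who looks only at the current step, the minimax leading term in linear games is now known to be $dH^{3/2}\sqrt T$ (Zhang, 2026). For a *farsighted* follower, the best guarantee we know of is still Theorem 7.2 of Chen et al. (2023). This case has three difficulties.

**(a)** Many reward functions produce the same behavior, so the follower's Bellman error cannot be estimated from his actions. Chen et al. therefore impose a known constraint $\langle x,r_h(s,a,\cdot)\rangle=\varsigma$. They note that it restricts the model, and they leave its relaxation open.

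**(b)** Errors travel backward through the soft Bellman equation. Changing measure at every step costs a factor $e^{\Theta(\eta H)}$ each time, and $e^{\Theta(\eta H^2)}$ in total.

**(c)** Converting a likelihood guarantee into a squared-error guarantee costs a factor of order $\eta H$, which then multiplies $\sqrt T$.

We treat all three with one quantity: the advantage function of the follower's Bellman error, clipped at a small level. The likelihood controls it with no identifiability assumption and without the loss in (c). It also controls the whole nonlinear response error, through a potential argument that pays the exponential factor only once.

**Our Contributions.**

- **(i)** We prove a regret bound under general function approximation with no constraint on the reward (Theorem 5.1). One version uses only two of the three eluder dimensions of Chen et al. The number of follower actions does not appear.
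- **(ii)** For linear games with a known kernel, we determine the minimax leading term and the exponent of the additive term (Corollary 5.2, Theorems 6.1 and 6.2). The table shows the undiscounted case, without logarithmic factors in $T$.
- **(iii)** We separate farsighted from myopic followers in three ways. The leading term is larger by $\sqrt H$. An additive cost exponential in $H$ is unavoidable even with three states and two actions per player. With an unknown kernel, the coefficient of $\sqrt T$ must grow linearly in $\eta$ (Theorem 6.3).

| | Reward constraint | Leading term | Exponential factor in the additive term |
|---|---|---|---|
| Chen et al. (2023) | required | $(\eta+\log\lvert\mathcal B\rvert)\,dH^5\sqrt T$ | at least $(\lvert\mathcal B\rvert e^{\eta})^{8H^2}$ |
| Corollary 5.2 | none | $dH^2\sqrt T$ | $e^{2\eta H}$ |
| Lower bounds | none | $dH^2\sqrt T$ | $e^{2\eta H}$ |

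Here $\mathcal B$ is the follower's action set.

## 2 Related Works

The closest work is Chen et al. (2023). We use their model, their first-order error class and their decomposition of advantage functions. Our algorithm is a small variant of theirs.

**Learning Stackelberg Equilibria.** Bai et al. (2021) and Zhong et al. (2023) treat exact best responses. Bergerault et al. (2026) study active reward learning from quantal responses in normal-form games. Zhang (2026) considers a myopic quantal follower and proves regret $\tilde O(dH^{3/2}\sqrt T)$, plus a term that is polynomial for each fixed $|\mathcal B|$, without knowing $\eta$ or the kernel. That paper also gives a matching lower bound and lower bounds on the cost of searching for a good commitment. We do not improve its myopic guarantee. Section 6 shows that the guarantee cannot extend to farsighted followers.

**Logistic Bandits.** Faury et al. (2020) and Abeille et al. (2021) confined the inverse curvature of the link function to an additive term. Bakhtiari et al. (2025) and Ben Yahmed et al. (2026) pursue this for general classes through localized eluder dimensions. Our clipping has the same purpose but works with the ordinary eluder dimension. Theorem 6.2 adapts the hidden-good-arm idea of Dong et al. (2019). Theorem 6.1 uses the hypercube method from linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

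**Maximum Entropy Inverse Reinforcement Learning.** Reward shaping is the classical obstacle to identifiability (Ng et al., 1999). For linear rewards and fixed dynamics, Schlaginhaufen and Kamgarpour (2026) use self-concordance to show that the trajectory Hellinger distance and a Hessian norm are equivalent near the true parameter. We need a comparison for models far from the truth, with nonlinear rewards and different dynamics.

**Optimistic Maximum Likelihood.** Confidence sets built from trajectory likelihoods follow Liu et al. (2022). The eluder argument is due to Russo and Van Roy (2013) and Jin et al. (2021).

## 3 Preliminaries

**Notations.** We write $x\wedge y=\min\{x,y\}$ and $[n]=\{1,\dots,n\}$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ hides factors polylogarithmic in $d,H,T,1+\eta,1/\delta$. The squared Hellinger distance is $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}(p,q)\le D(p,q)$.

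### 3.1 Episodic Leader-Follower Markov Game

The state space $\mathcal S$ is countable, the action sets $\mathcal A$ and $\mathcal B$ are finite, and the initial law $\rho_0$ is known. A model $M=(u^M,r^M,P^M)$ consists of leader rewards $u_h^M(s,a,b)\in[0,1]$, follower rewards $r^M_h(s,a,b)\in[0,1]$ and kernels $P_h^M(\cdot\mid s,a,b)$.

A leader policy is a family $\pi_h(a\mid s,b)$. Let $\Pi_{\rm all}$ be the set of all policies and $\Pi_0$ the set of those that do not depend on $b$. The leader is restricted to a given class $\Pi\subseteq\Pi_{\rm all}$. We write $f_h^\pi(s,b)=\sum_a\pi_h(a\mid s,b)f_h(s,a,b)$, and define $P_h^\pi$ in the same way.

**Follower's Quantal Response.** Fix known $\eta>0$ and $\gamma\in[0,1]$. Given $(\pi,M)$, set $V_{H+1}=0$ and
$$
Q_h=(r^M_h+\gamma P^M_hV_{h+1})^\pi,\qquad
e^{\eta V_h(s)}=\frac1{|\mathcal B|}\sum_b e^{\eta Q_h(s,b)},\qquad
\nu_h(b\mid s)=\frac{e^{\eta(Q_h(s,b)-V_h(s))}}{|\mathcal B|}.
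$$
We add superscripts $\pi,M$ when needed. The factor $1/|\mathcal B|$ shifts the usual soft values by constants and does not change $\nu$. With the effective horizon $\Gamma=\sum_{j=0}^{H-1}\gamma^j$, it gives
$$
0\le Q_h,V_h\le\Gamma,\qquad 0\le\gamma V_{h+1}\le\Gamma-1. \tag{3.1}
$$

**Quantal Stackelberg Equilibrium.** At step $h$ the actions are $b_h\sim\nu_h(\cdot\mid s_h)$ and $a_h\sim\pi_h(\cdot\mid s_h,b_h)$. The leader's values are $U_h=u^M_h+P^M_hW_{h+1}$ and $W_h(s)=\sum_b\nu_h(b\mid s)U_h^\pi(s,b)$, with $W_{H+1}=0$. Let $J(\pi,M)=\mathbb E_{\rho_0}W_1$, and fix a maximizer $\pi^M$ of $J(\cdot,M)$ over $\Pi$. We assume throughout that the maxima we use are attained. A superscript $M$ alone stands for $(\pi^M,M)$.

### 3.2 Learning QSE from Data

The true model $M^*=(u,r,P)$ belongs to a known class $\mathcal M$. Write $J(\pi)=J(\pi,M^*)$, and let $\mathbb E^\pi$ denote expectation under $\pi$, the true response and the true kernel. In episode $t$ the leader commits to $\pi^t\in\Pi$. She observes the states, both players' actions and her own rewards. Her regret is
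$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big[J(\pi^{M^*})-J(\pi^t)\big].
$$
The kernel is *known* if all models in $\mathcal M$ share it. The class is *linear of dimension $d$* if every $u^M_h$, $r^M_h$ and $P^M_h(s'\mid\cdot)$ is linear in a known feature $\phi_h(s,a,b)\in\mathbb R^d$. We use the constants
$$
K=\Gamma(1+2\eta\Gamma),\quad L=HK,\quad \epsilon=\frac1L,\quad
(C_0,\omega)=\begin{cases}(1,\,0)&\text{if the kernel is known,}\\ \big(H,\ \eta\sqrt\Gamma(\Gamma-1)\big)&\text{otherwise.}\end{cases}
$$

## 4 Error Decomposition for QSE: The Clipped Response Error

For functions $f=(f_h)_{h\in[H]}$ on $\mathcal S\times\mathcal A\times\mathcal B$, define
$$
\mathsf Q_h^\pi f(s,b)=\mathbb E^\pi\Big[\sum_{l\ge h}\gamma^{l-h}f_l(s_l,a_l,b_l)\,\Big|\,s_h=s,b_h=b\Big].
$$
Let $\mathsf V^\pi_hf(s)$ be its average over $b\sim\nu_h^{\pi,M^*}(\cdot\mid s)$, and let $\mathsf A^\pi_hf=\mathsf Q^\pi_hf-\mathsf V^\pi_hf$. The Bellman errors of the follower and the leader are
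$$
\begin{aligned}
\zeta_h^{\pi,M}&=r_h^M-r_h+e_h^{\pi,M},&\qquad e_h^{\pi,M}&=\gamma(P_h^M-P_h)V_{h+1}^{\pi,M},\\
g_h^M&=u_h^M-u_h+c_h^M,& c_h^M&=(P_h^M-P_h)W_{h+1}^M.
\end{aligned}
$$
The *clipped response error* and the *clipped transition error* are
$$
\begin{aligned}
\mathcal E_F(\pi,M)&=\sum_h\mathbb E^\pi\big[(\eta\,\mathsf A_h^\pi\zeta^M)^2\wedge\epsilon^2\big],\\
\mathcal E_P(\pi,M)&=\sum_h\mathbb E^\pi\big[(e_h^M/\Gamma)^2\wedge\epsilon^2\big]+\sum_h\mathbb E^\pi\big[(c_h^M/H)^2\wedge\epsilon^2\big].
\end{aligned}
$$

### 4.1 Performance Difference Lemma

**Lemma 4.1.** Let $\pi=\pi^M$ and $\mathrm{Err}=J(\pi,M)-J(\pi)-\sum_h\mathbb E^\pi g_h^M$. With $\mathcal E_F$ and $\mathcal E_P$ evaluated at $(\pi,M)$,
$$
\mathrm{Err}\lesssim H\sqrt{\mathcal E_F}+H^2L^2e^{2\eta\Gamma}\big(\Gamma\mathcal E_F+K^2\mathcal E_P\big), \tag{4.1}
$$
$$
\mathrm{Err}\lesssim H^{3/2}\sqrt{\mathcal E_F}+H^2L^2e^{\eta\Gamma(\Gamma+1)}\,\Gamma\mathcal E_F. \tag{4.2}
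$$

The proof is in Appendix A.2. The remainder in Chen et al. involves $\zeta^M$ itself, which is why they need to identify the reward. Here the reward error enters only through its advantage function, which vanishes on shaping terms.

### 4.2 Controlling the Clipped Errors via MLE

To place all observations in one likelihood, the learner turns each observed reward $u_h$ into a bit $y_h\sim\mathrm{Ber}(u_h)$. Let $p^{\pi,M}$ be the law of the trajectory $\tau=((s_h,b_h,a_h,y_h)_{h\le H},s_{H+1})$. Write $D^2(\pi,M)=D^2(p^{\pi,M},p^{\pi,M^*})$.

**Lemma 4.2.** For all $\pi$, $M$ and $h$,
$$
\mathcal E_F(\pi,M)\lesssim(1+\omega^2)D^2(\pi,M),\qquad
\mathcal E_P(\pi,M)\lesssim D^2(\pi,M),\qquad
(\mathbb E^\pi g_h^M)^2\lesssim C_0^2D^2(\pi,M).
$$

The proof is in Appendix A.3. With a known kernel, all three constants are universal.

## 5 Online Learning with Farsighted Follower

### 5.1 Online Learning with General Function Class

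**Algorithm 1 (Optimistic MLE).** For $t=1,\dots,T$:

1. Let $\mathcal L^t(M)=-\sum_{i<t}\log p^{\pi^i,M}(\tau^i)$ and $\mathcal C^t=\{M\in\mathcal M:\mathcal L^t(M)\le\inf_{\mathcal M}\mathcal L^t+\beta\}$.
2. Choose $M^t\in\arg\max_{M\in\mathcal C^t}J(\pi^M,M)$.
3. Commit to $\pi^t=\pi^{M^t}$ and record $\tau^t$.

Chen et al. impose one likelihood constraint per step, whereas Algorithm 1 imposes one for the whole trajectory.

Let $\mathcal N$ be the smallest size of a family of *brackets*. These are functions $f(\pi,\tau)\ge0$ with $\sum_\tau f(\pi,\tau)\le e^{1/T}$ for all $\pi\in\Pi$, such that each map $(\pi,\tau)\mapsto p^{\pi,M}(\tau)$ lies below one of them. An optimistic covering net of Chen et al. at scale $1/(4HT)$ yields such a family (Appendix B.2).

The eluder dimension $\dim(\mathcal G,\alpha)$ is the largest $n$ for which there exist $a\ge\alpha$, points $x_1,\dots,x_n$ and $g_1,\dots,g_n\in\mathcal G$ with
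$$
\sum_{i<m}g_m(x_i)^2\le a^2<g_m(x_m)^2\qquad\text{for all }m\le n.
$$
We replace the value $0$ by $1$. With $M$ ranging over $\mathcal M$, define
$$
\begin{gathered}
\mathcal G_{L,h}=\{\pi\mapsto\mathbb E^\pi g_h^M\},\qquad
\mathcal G_F=\{(\pi,h,s,b)\mapsto\mathsf A_h^\pi\zeta^M(s,b)\},\\
\mathcal G_P=\{(h,s,a,b)\mapsto e_h^M(s,a,b)/\Gamma\}\cup\{(h,s,a,b)\mapsto c_h^M(s,a,b)/H\}.
\end{gathered}
$$
Let $d_L$, $d_F$ and $d_P$ be their dimensions at scale $(1+\eta)^{-1}(HT)^{-1/2}$, with a maximum over $h$ for $d_L$.

**Theorem 5.1 (Regret for Optimistic MLE).** Let $\beta\ge\log(2eT\mathcal N/\delta)$ and $\iota=\log(eHT)$. With probability at least $1-\delta$, Algorithm 1 satisfies both
$$
\mathrm{Reg}(T)\lesssim C_0H\sqrt{d_L\beta T\iota}+H(1+\omega)\sqrt{d_F\beta T\iota}+L^4e^{2\eta\Gamma}(d_F+d_P)\beta\iota, \tag{5.1}
$$
$$
\mathrm{Reg}(T)\lesssim C_0H\sqrt{d_L\beta T\iota}+H^{3/2}(1+\omega)\sqrt{d_F\beta T\iota}+L^4e^{\eta\Gamma(\Gamma+1)}d_F\beta\iota. \tag{5.2}
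$$

The proof is in Appendix B.1. For comparison, take $\gamma=1$. Under their constraint, Chen et al. obtain a bound of order
$$
H^2\sqrt{d_L\beta T}+(\eta+\log|\mathcal B|)H^4\sqrt{\dim(\mathcal G_F^1)\beta T}+C\dim(\mathcal G_F^2)\,\beta\log T,
$$
where $C$ contains the factor $(|\mathcal B|e^\eta)^{8H^2}$.

Our $\mathcal G_F$ is their $\mathcal G_F^1$ with the steps pooled, so $d_F\le H\dim(\mathcal G^1_F)$ at a common scale. Apart from a factor $\sqrt\iota$ and our polynomially finer scales, (5.2) therefore keeps their first term and improves their second. It also divides their exponent by about eight, and it needs neither the constraint nor $\mathcal G_F^2$. Bound (5.1) uses the transition class $\mathcal G_P$ to make the exponent linear in $H$.

### 5.2 Online Learning for Linear Markov Game

**Corollary 5.2.** For a linear class of dimension $d$, with probability at least $1-\delta$,
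$$
\mathrm{Reg}(T)=\tilde O\Big((H^2+\omega H^{3/2})\sqrt{d\beta T}+dHL^4e^{2\eta\Gamma}\beta\Big).
$$
If the kernel lies in a finite set $\mathcal P$, one may take $\beta=\tilde O(dH)+\log|\mathcal P|$. If the kernel is known, then
$$
\mathrm{Reg}(T)=\tilde O\big(dH^2\sqrt T+d^2H^2L^4e^{2\eta\Gamma}\big).
$$

The proof is in Appendix B.2.

## 6 Lower Bounds with Farsighted Follower

Each theorem below gives a class in which every learner suffers the stated expected regret on some model. The learner knows the class and $\eta$. Unless specified, $\Pi$ may be either $\Pi_{\rm all}$ or $\Pi_0$. The proofs are in Appendix C.

**Theorem 6.1 (Leading Term).** Let $\gamma=1$, $d\ge3$ and $T\ge d^2(H^2+\eta^{-2})$. There is a linear class of dimension $d$, with a known kernel and $|\mathcal B|=2$, on which
$$
\mathbb E\,\mathrm{Reg}(T)\ge(d-2)H^2\sqrt T/144 .
$$

**Theorem 6.2 (Additive Term).** In each case below there is a class with three states and a known kernel on which $\mathbb E\,\mathrm{Reg}(T)\ge\frac H4\min\{T,\lfloor T_*\rfloor\}$.

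- **(i)** For any $\gamma$ and $\Pi=\Pi_0$, a linear class with $d=2\lceil2\eta\Gamma\rceil^2$ and $|\mathcal B|=1+\lfloor e^{\eta\Gamma}\rfloor$ has $T_*=e^{2\eta\Gamma}/48$.
- **(ii)** For any $\gamma$, a linear class with $d=2\lceil\eta\Gamma\rceil^2$ and $|\mathcal B|=2$ has $T_*=e^{\eta\Gamma}/48$.
- **(iii)** For $\gamma=1$, a class with $|\mathcal A|=|\mathcal B|=2$ has $T_*=\frac14\big(2/(1+e^{-\eta})\big)^H$.

Taking $T\approx e^{2\eta\Gamma}$ in (i) rules out every bound of the form
$$
\mathrm{poly}(d,H,\eta,\log|\mathcal B|,\log T)\,\big(\sqrt T+e^{c\eta\Gamma}\big),\qquad c<2,
$$
that holds for all policy classes. Part (iii) shows that even at $\eta=1$, a game of constant size can force linear regret for about $1.46^H/4$ episodes.

**Theorem 6.3 (Unknown Kernel).** Let $\gamma=1$ and $H\ge3$. Let $N=2^m-1$ with $m\ge13$ and $N^{1/4}\ge\eta^2H^2\log N$, and let $T\ge(1+\eta^2H^2)\log N$. There is a linear class of $N$ models with $d=7$, $|\mathcal A|=|\mathcal B|=2$ and both reward functions known, on which
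$$
\mathbb E\,\mathrm{Reg}(T)\ge\eta(H-1)(H-2)\sqrt{T\log N}/48 .
$$

These models differ only at the first step, so $d_L,d_F,d_P=\tilde O(1)$. For $\eta\ge1$, the leading term of (5.1) is then $\tilde O(\eta H^{5/2}\sqrt{T\log N})$. This matches Theorem 6.3 in $\eta$, $T$ and $\log N$, and leaves a gap of $\sqrt H$.

## 7 Conclusion

A leader can learn the QSE against a farsighted follower without identifying his reward. With linear rewards and a known kernel, the minimax leading term is $\tilde\Theta(dH^2\sqrt T)$ at $\gamma=1$, and the optimal worst-case exponent of the additive term is $2\eta\Gamma$.

Some questions remain. We have not determined the optimal power of $H$ for an unknown kernel. For $\Pi_{\rm all}$ or for bounded $|\mathcal B|$, we only locate the exponent between $\eta\Gamma$ and $2\eta\Gamma$. Like its predecessor, Algorithm 1 uses $\eta$ and is not known to be computationally efficient.

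## A Details of the Technical Ingredients

Fix $(\pi,M)$. A tilde marks a quantity computed under $(\pi,M)$, and unmarked quantities are computed under $(\pi,M^*)$. We drop $\pi$ from $\mathbb E^\pi,\mathsf Q^\pi,\mathsf V^\pi,\mathsf A^\pi$. Define
$$
\ell_h=\log\frac{\tilde\nu_h}{\nu_h},\quad
\kappa_h(s)=\mathrm{KL}\big(\nu_h(\cdot\mid s)\,\|\,\tilde\nu_h(\cdot\mid s)\big),\quad
k_h=\mathsf V_h\kappa,\quad
Y_h=\gamma P_h^\pi k_{h+1},\quad
X_h=\eta\,\mathsf A_h\zeta^{\pi,M},
$$
with $k_{H+1}=0$. Then $k_h,Y_h\ge0$ and $\mathbb E[X_h\mid s_h]=0$. By (3.1),
$$
|\ell_h|\le2\eta\Gamma,\qquad |e_h^{\pi,M}|\le(\Gamma-1)\mathrm{TV}(P_h,\tilde P_h),\qquad |X_h|\le2\eta\Gamma^2\le K\le\Gamma e^{2\eta\Gamma}. \tag{A.1}
$$

### A.1 Three Basic Lemmas

The first lemma rearranges the lemma on differences of A-functions in Chen et al. (2023).

**Lemma A.1.** We have $\ell_h=X_h+Y_h-k_h$ and $X_h+Y_h\le2\eta\Gamma+\eta|\mathsf V_he^{\pi,M}|$.

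*Proof.* Write $\zeta=\zeta^{\pi,M}$. By definition, $\ell_h=\eta(\tilde Q_h-Q_h)-\eta(\tilde V_h-V_h)$. Averaging over $\nu_h$ gives
$$
\eta(\tilde V_h-V_h)=\kappa_h+\eta\,\mathbb E[\tilde Q_h-Q_h\mid s_h].
$$
The Bellman equations give $\tilde Q_h-Q_h=\zeta_h^\pi+\gamma P_h^\pi(\tilde V_{h+1}-V_{h+1})$. By backward induction,
$$
\eta(\tilde V_h-V_h)=\eta\mathsf V_h\zeta+k_h,\qquad \eta(\tilde Q_h-Q_h)=\eta\mathsf Q_h\zeta+Y_h .
$$
Subtracting proves the identity. The second equation also gives
$$
X_h+Y_h=\eta(\tilde Q_h-Q_h)-\eta\mathsf V_h(\tilde r-r)-\eta\mathsf V_he^{\pi,M},
$$
and each of the first two terms is at most $\eta\Gamma$. ∎

**Lemma A.2.** For bounded $f$ and $p\in\{1,2\}$,
$$
\sum_h\mathbb E|\mathsf V_hf|^p\le\sum_h\mathbb E|\mathsf Q_hf|^p\le\Gamma^p\sum_h\mathbb E|f_h|^p,\qquad
\sum_h\mathbb E(\mathsf A_hf)^2\le2\Gamma\sum_h\mathbb Ef_h^2 .
$$

*Proof.* Jensen's inequality gives $\mathbb E|\mathsf V_hf|^p\le\mathbb E|\mathsf Q_hf|^p\le\Gamma^{p-1}\sum_{l\ge h}\gamma^{l-h}\mathbb E|f_l|^p$. Summing over $h$ proves the first claim.

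Since $\mathsf Q_hf-f_h^\pi=\gamma P_h^\pi\mathsf V_{h+1}f$, we have $\mathbb E(\mathsf V_{h+1}f)^2\ge\mathbb E(\mathsf Q_hf-f_h^\pi)^2$. Hence
$$
\sum_h\mathbb E(\mathsf A_hf)^2=\sum_h\mathbb E\big[(\mathsf Q_hf)^2-(\mathsf V_hf)^2\big]
\le\sum_h\mathbb E\big[(\mathsf Q_hf)^2-(\mathsf V_{h+1}f)^2\big]\le2\sum_h\mathbb E[f_h^\pi\,\mathsf Q_hf].
$$
Cauchy–Schwarz and the first claim finish the proof. ∎

The third lemma is a Hellinger-process inequality of the type studied by Kabanov et al. (1986). Evaluated at $(s_h,a_h,b_h)$, let
$$
\lambda_h=D^2(\nu_h,\tilde\nu_h)+D^2(\mathrm{Ber}(u_h),\mathrm{Ber}(\tilde u_h))+D^2(P_h,\tilde P_h).
$$

**Lemma A.3.** With $S=\sum_h\lambda_h$ and $D^2=D^2(\pi,M)$,
$$
\sum_h\mathbb E[\lambda_h\wedge H^{-1}]\le\mathbb E[1\wedge S]\le6D^2,\qquad \mathbb ES\le36HD^2 .
$$

*Proof.* The variable $Z=(p^{\pi,M}/p^{\pi,M^*})^{1/2}$ is a product of one factor for each of $b_h$, $y_h$ and $s_{h+1}$. Given the past, each factor has mean $1-x/2\le e^{-x/2}$, where $x$ is the corresponding term of $\lambda_h$ and is determined by the past. Thus $\mathbb E[Ze^{S/2}]\le1$.

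As $\mathbb EZ=1-D^2/2$, it follows that $\mathbb E[ZS]\le D^2$. Also $\mathbb E(1-Z)^2\le D^2$. Distinguishing $Z\ge\frac12$ from $Z<\frac12$ gives $1\wedge S\le2ZS+4(1-Z)^2$, so $\mathbb E[1\wedge S]\le6D^2$. The other claims follow from $\sum_h(\lambda_h\wedge H^{-1})\le1\wedge S$ and $\lambda_h\le6$. ∎

### A.2 Proof of Lemma 4.1

Here $\pi=\pi^M$, so $\mathcal E_F=\sum_hx_h$ with $x_h=\mathbb E[X_h^2\wedge\epsilon^2]$.

**Step 1. Bounding the Divergence by a Potential.** Suppose that $\Lambda\ge2\eta\Gamma$ and functions $z_h\ge0$ satisfy $(X_h+Y_h)(s,b)\le\Lambda+z_h(s)$ everywhere. Define
$$
\Psi(x)=\int_0^x e^{\min\{y,\Lambda+2\}}\,dy,\qquad x\ge0 .
$$
This function is convex and increasing. It satisfies $\Psi(x)\ge x$ and equals $e^x-1$ on $[0,\Lambda+2]$. Since $\mathbb E[e^{\ell_h}\mid s]=1$, Lemma A.1 gives
$$
e^{k_h(s)}=\mathbb E[e^{X_h+Y_h}\mid s],\qquad\text{and so}\qquad k_h\le\Lambda+z_h.
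$$

If $z_h(s)>1$, then $\Psi(k_h(s))\le e^\Lambda+z_h(s)e^{\Lambda+2}\le2e^{\Lambda+2}z_h(s)^2$.

If $z_h(s)\le1$, then $k_h(s)\le\Lambda+1$. Because $X_h$ is centered,
$$
\Psi(k_h(s))=\mathbb E[e^{X_h+Y_h}-1-X_h\mid s].
$$
Where $|X_h|>\epsilon$, the integrand is at most $e^{\Lambda+1}+K\le4\Gamma e^\Lambda$. Where $|X_h|\le\epsilon$, we have $0\le Y_h\le\Lambda+2$, and the integrand equals
$$
e^{X_h}\Psi(Y_h)+(e^{X_h}-1-X_h)\le e^\epsilon\Psi(Y_h)+X_h^2 .
$$
Monotonicity and convexity give $\Psi(Y_h)\le P_h^\pi\Psi(k_{h+1})$. Combining the cases and using $\mathbb P(|X_h|>\epsilon)\le L^2x_h$, we obtain
$$
\mathbb E\Psi(k_h)\le e^\epsilon\,\mathbb E\Psi(k_{h+1})+5\Gamma e^\Lambda L^2x_h+2e^{\Lambda+2}\,\mathbb Ez_h^2 .
$$
Since $H\epsilon\le1$, unrolling this recursion costs only a factor $e$. Therefore
$$
\max_h\mathbb Ek_h\lesssim e^\Lambda\Big(\Gamma L^2\mathcal E_F+\sum_h\mathbb Ez_h^2\Big).
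$$

Lemma A.1 allows two choices. The first is $\Lambda=2\eta\Gamma$ and $z_h=\eta|\mathsf V_he^M|$. Lemma A.2 and $|e_h^M|\le\Gamma$ then give
$$
\sum_h\mathbb Ez_h^2\le\eta^2\Gamma^4\sum_h\mathbb E(e_h^M/\Gamma)^2\le K^2L^2\mathcal E_P .
$$
The second is $\Lambda=\eta\Gamma(\Gamma+1)$ and $z_h=0$, which is valid because $|\mathsf V_he^M|\le\Gamma(\Gamma-1)$. Hence
$$
\max_h\mathbb Ek_h\lesssim L^2\min\Big\{e^{2\eta\Gamma}(\Gamma\mathcal E_F+K^2\mathcal E_P),\ e^{\eta\Gamma(\Gamma+1)}\Gamma\mathcal E_F\Big\}. \tag{A.2}
$$

**Step 2. Bounding Total Variation.** For $I\subseteq[H]$, let $\Theta_I=\mathbb E\big(1-\exp\sum_{h\in I}\ell_h\big)_+$. Since $1-e^x\le-x$ and $Y_h\ge0$, Lemma A.1 gives
$$
\Theta_I\le\mathbb E\Big|\sum_{h\in I}X_h\Big|+\sum_{h\in I}\mathbb Ek_h .
$$
Split $X_h$ according to whether $|X_h|\le\epsilon$, and center both parts given $s_h$. The centered parts still sum to $X_h$. The small parts are martingale differences with variances at most $x_h$. The large parts have absolute means at most $2KL^2x_h$. Thus
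$$
\Theta_I\le\Big(\sum_{h\in I}x_h\Big)^{1/2}+2KL^2\sum_{h\in I}x_h+\sum_{h\in I}\mathbb Ek_h . \tag{A.3}
$$

**Step 3. Proof of (4.2).** We have $\mathbb Eg_h^M=\mathbb E[\tilde U_h-u_h-\tilde W_{h+1}]$, so telescoping gives $\mathrm{Err}=\sum_h\mathbb E[\tilde W_h-\tilde U_h]$. Each term is at most $H\,\mathbb E\,\mathrm{TV}(\nu_h,\tilde\nu_h)=H\Theta_{\{h\}}$. Now (A.1)–(A.3) and Cauchy–Schwarz give (4.2).

**Step 4. Proof of (4.1).** Let $\mathbb P'$ be the law of the states and actions under $\pi$, the response $\tilde\nu$ and the true kernel. Then $\mathrm{TV}(\mathbb P,\mathbb P')=\Theta_{[H]}$. Since $\tilde U_h=\tilde u_h+c_h^M+P_h\tilde W_{h+1}$, the process
$$
F_h=\sum_{l<h}(\tilde u_l+c_l^M)(s_l,a_l,b_l)+\tilde U_h(s_h,a_h,b_h)
$$
is a $\mathbb P'$-martingale with mean $J(\pi,M)$. As $c_H^M=0$, we also have $\mathbb EF_H=J(\pi)+\sum_h\mathbb Eg_h^M$ and $|F_H|\le H^2$.

Let $\bar h$ be the first step with $|c_h^M(s_h,a_h,b_h)|>1$, or $H$ if there is none. Then $F_{\bar h}\in[-H,3H]$. Moreover $\mathbb P(\bar h<H)\le L^2\mathcal E_P$, because $\epsilon\le1/H$. Optional stopping gives
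$$
J(\pi,M)=\mathbb E_{\mathbb P'}F_{\bar h}\le\mathbb EF_{\bar h}+4H\Theta_{[H]}\le\mathbb EF_H+4H^2L^2\mathcal E_P+4H\Theta_{[H]} .
$$
Applying (A.1)–(A.3) proves (4.1). ∎

### A.3 Proof of Lemma 4.2

Write $D^2=D^2(\pi,M)$. Both $|e_h^M|/\Gamma$ and $|c_h^M|/H$ are at most $\mathrm{TV}(P_h,\tilde P_h)\le\sqrt{\lambda_h}$. Also
$$
|g_h^M|\le|\tilde u_h-u_h|+(H-1)\mathrm{TV}(P_h,\tilde P_h)\le C_0\sqrt{1\wedge\lambda_h}.
$$
Since $\epsilon^2\le1/H$, Lemma A.3 proves the second and third claims.

For the first claim, let $f=e^M-e^{\pi,M}$, so that $|f_h|\le2(\Gamma-1)\mathrm{TV}(P_h,\tilde P_h)$. Put $f_h'=f_h\mathbf 1\{D^2(P_h,\tilde P_h)\le1/H\}$ and $f''=f-f'$. Lemma A.1 gives
$$
\eta\,\mathsf A_h\zeta^M=\ell_h+(k_h-Y_h)+\eta\,\mathsf A_hf'+\eta\,\mathsf A_hf'' .
$$
The clipped square of a sum of four terms is at most four times the sum of their clipped squares, so we treat the terms separately. We use $x^2\wedge\epsilon^2\le\epsilon|x|$, together with
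$$
x^2\wedge1\le7(e^{x/2}-1)^2,\qquad e^x-1-x\le7(1+R)(e^{x/2}-1)^2\quad\text{for }x\ge-R,\ R\geq0. \tag{A.4}
$$
The first inequality in (A.4) follows from $|e^{x/2}-1|\ge(1-e^{-1/2})(|x|\wedge1)$. For $x<0$, the second follows from the first and $e^x-1-x\le x^2\wedge|x|$. For $x\ge0$, put $y=e^{x/2}-1$. Then $e^x-1-x=y^2+2(y-\log(1+y))\le2y^2$.

**Term 1.** By (A.4), $\mathbb E[\ell_h^2\wedge\epsilon^2\mid s_h]\le7\big(D^2(\nu_h,\tilde\nu_h)\wedge H^{-1}\big)$. By Lemma A.3, the total over $h$ is at most $42D^2$.

**Term 2.** By (A.1) and (A.4), $\kappa_h=\mathbb E[e^{\ell_h}-1-\ell_h\mid s_h]\le7(1+2\eta\Gamma)\lambda_h$. Also $\mathbb EY_h\le\mathbb Ek_{h+1}$. By Lemmas A.2 and A.3, the total is at most
$$
\epsilon\sum_h\mathbb E[k_h+Y_h]\le2\epsilon\Gamma\sum_h\mathbb E\kappa_h\le14\epsilon K\cdot36HD^2=504D^2 .
$$

**Term 3.** This term vanishes for a known kernel. Otherwise Lemmas A.2 and A.3 bound the total by
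$$
2\eta^2\Gamma\sum_h\mathbb E(f_h')^2\le8\eta^2\Gamma(\Gamma-1)^2\sum_h\mathbb E[\lambda_h\wedge H^{-1}]\le48\omega^2D^2 .
$$

**Term 4.** By the same lemmas, the total is at most
$$
2\epsilon\eta\Gamma\sum_h\mathbb E|f_h''|\le4\epsilon\eta\Gamma^2\sum_h\mathbb P(\lambda_h>1/H)\le24\epsilon\eta\Gamma^2HD^2\le12D^2 .
$$
Adding the four bounds proves the first claim. ∎

## B Proofs for the Online Farsighted Case

### B.1 Proof of Theorem 5.1

We use Lemmas D.1 and D.2 from Appendix D.

**Step 1. Optimism.** Work on the event of Lemma D.1. Then $M^*\in\mathcal C^t$ for all $t$, and
$$
\mathrm{Reg}(T)\le\sum_t\big[J(\pi^t,M^t)-J(\pi^t)\big],\qquad \sum_{i<t}D^2(\pi^i,M^t)\le14\beta .
$$
Fix the realized sequence $(\pi^t,M^t)$. The rest of the proof holds for every sequence with these properties.

**Step 2. The Leader's Bellman Error.** Lemma 4.2 gives $\sum_{i<t}(\mathbb E^{\pi^i}g_h^{M^t}/C_0)^2\lesssim\beta$. Apply Lemma D.2(a) to $\mathcal G_{L,h}/C_0$ and then Cauchy–Schwarz. This gives
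$$
\sum_{t,h}\big|\mathbb E^{\pi^t}g_h^{M^t}\big|\lesssim C_0H\sqrt{d_L\beta T\iota}.
$$

**Step 3. The Clipped Errors.** Lemma 4.2 gives $\sum_{i<t}\mathcal E_F(\pi^i,M^t)\lesssim(1+\omega^2)\beta$. Apply Lemma D.2(b) to $\eta\mathcal G_F$, where $\mu_i$ is the law of $(\pi^i,h,s_h,b_h)_{h\le H}$ under $\pi^i$. The relevant dimension is $\dim(\mathcal G_F,\eta^{-1}(HT)^{-1/2})\le d_F$. Treat each half of $\mathcal E_P$ in the same way, using $\mathcal G_P$. Since $\beta\ge\log(eT)$,
$$
\sum_t\mathcal E_F(\pi^t,M^t)\lesssim(1+\omega^2)d_F\beta\iota,\qquad \sum_t\mathcal E_P(\pi^t,M^t)\lesssim d_P\beta\iota .
$$

**Step 4. Summation.** Sum Lemma 4.1 over $t$, and use $\sum_t\sqrt{\mathcal E_F}\le(T\sum_t\mathcal E_F)^{1/2}$. Because $\Gamma(1+\omega^2)\le K^2$ and $H^2L^2K^2=L^4$, bound (4.1) gives (5.1) and bound (4.2) gives (5.2). ∎

### B.2 Proof of Corollary 5.2

**Step 1. Eluder Dimensions.** For linear functions $\langle w,\psi\rangle$ on $\mathbb R^n$ with $\|w\|_2\le R_1$ and $\|\psi\|_2\le R_2$, the eluder dimension at scale $\alpha$ is $O(n\log(2+R_1R_2/\alpha))$ (Russo and Van Roy, 2013).

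This bound applies, with $R_1R_2\le nB$, to any class bounded by $B$ in an $n$-dimensional function space. Indeed, given finitely many points, choose among their evaluation vectors a basis of maximal volume. In that basis $\|\psi\|_\infty\le1$ by Cramer's rule, and $\|w\|_\infty\le B$.

In a linear class, $g_h^M$, $\zeta_h^M$, $e_h^M$ and $c_h^M$ are linear in $\phi_h$. The operators $\mathbb E^\pi$ and $\mathsf A_h^\pi$ are linear and do not depend on $M$. All three classes are bounded by $2H^2$. Hence $d_L=\tilde O(d)$ and $d_F,d_P=\tilde O(dH)$.

**Step 2. Brackets.** Let $\xi=1/(4HT)$. Suppose that $M$ and $M'$ satisfy, uniformly,
$$
|u^M-u^{M'}|\le\xi,\qquad \nu^{\pi,M}\le e^\xi\nu^{\pi,M'},\qquad P^M\le e^\xi P^{M'}.
$$
An optimistic covering net provides such an $M'$ for each $M$. In the product that defines $p^{\pi,M'}$, multiply each response and transition factor by $e^\xi$, and add $\xi$ to each Bernoulli factor. The result dominates $p^{\pi,M}$ and has mass $e^{2H\xi}(1+2\xi)^H\le e^{1/T}$.

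If the kernels agree, then $\|r^M-r^{M'}\|_\infty\le\xi/(2\eta\Gamma)$ implies the condition on $\nu$. This is because $Q_h$ and $V_h$ then move by at most $\xi/(2\eta)$. The $[0,1]$-valued functions in a $d$-dimensional space have a sup-norm $\rho$-net of size $(1+2/\rho)^d$. Thus $\log\mathcal N\le\log|\mathcal P|+\tilde O(dH)$. Substituting these bounds into (5.1) proves the corollary. ∎

## C Proofs of the Lower Bounds

Let $\sigma(x)=1/(1+e^{-x})$. We use two elementary facts. First, $\sigma'\ge1/6$ on $[-1,1]$. Second, two Bernoulli laws whose log-odds differ by $x$ have KL divergence at most $x^2/8$.

Theorems 6.1 and 6.2 use the following *entry game*. The states are $s_0$, $\mathsf{in}$ and $\mathsf{out}$, and $\mathcal B=\{0,\dots,n\}$. From the initial state $s_0$, action $b=0$ leads to $\mathsf{in}$ and every other action leads to $\mathsf{out}$. Both of these states are absorbing.

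Let $\chi(s,b)=1$ if $s=\mathsf{in}$ or $(s,b)=(s_0,0)$, and let $\chi=0$ otherwise. Set $u_h=\chi$. Then $J(\pi)=Hp(\pi)$, where $p(\pi)$ is the probability that the follower enters. The kernel and $u_h$ are linear in $(\chi,1-\chi)$.

Write $\mu_{h,b}=\pi_h(\cdot\mid\mathsf{in},b)$ for $h\ge2$, and $\mu_{1,b}=\pi_1(\cdot\mid s_0,0)$ for every $b$. If $n=1$ and $r_h=\chi f_h(a)+(1-\chi)r_0$ for a constant $r_0$, the soft Bellman equation gives
$$
\frac{p(\pi)}{1-p(\pi)}=\prod_{h=1}^H\Big(\frac12\sum_{b=0}^1\exp\big(\eta\,\mathbb E_{\mu_{h,b}}f_h-\eta r_0\big)\Big)^{\gamma^{h-1}}. \tag{C.1}
$$

### C.1 Proof of Theorem 6.1

Take $n=1$, $m=d-2$, $\mathcal A=\{\pm1\}^m$ and $\Delta=1/(4\sqrt T)$. For $\theta\in\{\pm1\}^{H\times m}$, let
$$
r_h^\theta=\tfrac12+\chi\,\Delta\langle\theta_h,a\rangle/\eta .
$$
The condition on $T$ gives $r_h^\theta\in[0,1]$ and $\Delta mH\le1$. The class is linear in $(\chi,1-\chi,\chi a)$.

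**Step 1. Regret in One Episode.** Let $x_{h,b}$ be the mean of $\mu_{h,b}$, and let $\bar x_h=(x_{h,0}+x_{h,1})/2$. By (C.1), $p=\sigma(F)$, where
$$
F=\sum_h\log\Big(\frac12\sum_be^{\Delta\langle\theta_h,x_{h,b}\rangle}\Big)\in[-1,1].
$$
Playing $a_h=\theta_h$ attains the maximum $F^*=\Delta mH$. Put $y_{h,b}=\Delta(m-\langle\theta_h,x_{h,b}\rangle)\in[0,2]$. Using $-\log x\ge1-x$, and $1-e^{-y}\ge y/3$ on $[0,2]$, we get $F^*-F\ge\frac16\sum_{h,b}y_{h,b}$. So the regret of the episode is at least
$$
\frac{H\Delta}{18}\sum_{h,i}(1-\theta_{h,i}\bar x_{h,i}).
$$

**Step 2. Information.** Let $\theta'$ differ from $\theta$ only in coordinate $(h,i)$. The follower's log-odds change by at most $2\Delta$ at $s_0$, and by at most $4\Delta$ at step $h$ in state $\mathsf{in}$. They change nowhere else, because later actions do not affect the state.

The KL divergence between the two runs is therefore at most $\frac52T\Delta^2$. By Pinsker's inequality, their total variation distance is at most $\frac12$. For every episode $t$, it follows that
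$$
\mathbb E_\theta[1-\theta_{h,i}\bar x^t_{h,i}]+\mathbb E_{\theta'}[1-\theta'_{h,i}\bar x^t_{h,i}]\ge1 .
$$
Averaged over $\theta$, the regret is at least $\frac{H\Delta}{18}\cdot\frac{mHT}2=mH^2\sqrt T/144$. ∎

### C.2 Proof of Theorem 6.2

**Step 1. Reduction to the First Entry.** We will construct entry games, indexed by a uniformly random $j$, with three properties.

1. Some policy in $\Pi_0$ has $p_j(\pi)\ge\frac12$.
2. For each $\pi\in\Pi$, the law of an episode conditioned on no entry does not depend on $j$.
3. For each $\pi\in\Pi$, we have $\mathbb E_j\,p_j(\pi)\le1/(4T_*)$.

These properties suffice. Run the learner on episodes drawn from the conditional law in property 2. The resulting policies $\bar\pi^t$ are independent of $j$. The real run can be coupled to agree with this one until the first entry.

Let $T_0=\min\{T,\lfloor T_*\rfloor\}$. The probability of an entry within $T_0$ episodes is at most $\sum_{t\le T_0}\mathbb E\,p_j(\bar\pi^t)\le\frac14$. Over these episodes the learner earns at most $HT_0/4$ in expectation, while the optimal policy earns at least $HT_0/2$. Later episodes add nonnegative regret.

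**Step 2. Parts (i) and (ii).** Let $\Lambda=2\eta\Gamma$ in (i) and $\Lambda=\eta\Gamma$ in (ii). Put $m=\lceil\Lambda\rceil$ and $\mathcal A=[m]^m$. For $j\in[m]^m$, let $f_j(a)=\frac1m\#\{i:a_i=j_i\}$. For every $a$,
$$
\mathbb E_j\,e^{\Lambda f_j(a)}=\Big(1+\frac{e^{\Lambda/m}-1}m\Big)^m\le e^{e-1}<6 .
$$
Property 3 thus follows if each $\pi$ admits a law $\mu$ on $\mathcal A$, independent of $j$, such that
$$
p_j(\pi)\le2e^{-\Lambda}\,\mathbb E_{a\sim\mu}e^{\Lambda f_j(a)}. \tag{C.2}
$$
Both classes below are linear in the $2m^2$ features $\chi\mathbf 1\{a_i=v\}$ and $(1-\chi)\mathbf 1\{a_i=v\}$.

For (i), take $n=\lfloor e^{\eta\Gamma}\rfloor$ and $r_h^j=\chi f_j+(1-\chi)(1-f_j)$. Under $\pi\in\Pi_0$, the follower is uniform over the $n$ outside actions given no entry. He is uniform over $\mathcal B$ at all later steps. This gives property 2.

Let $\mu_h^{\sf in}$ and $\mu_h^{\sf out}$ be the leader's action laws in the two absorbing states, both equal to $\pi_1(\cdot\mid s_0)$ for $h=1$. Set $\mu=\frac1{2\Gamma}\sum_h\gamma^{h-1}(\mu_h^{\sf in}+\mu_h^{\sf out})$. The odds of entry are
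$$
n^{-1}\exp\big(\Lambda\,\mathbb E_\mu f_j-\eta\Gamma\big).
$$
They are at least $1$ when the leader always plays $j$, which gives property 1. Jensen's inequality and $n\ge e^{\eta\Gamma}/2$ give (C.2).

For (ii), take $n=1$ and $r_h^j=\chi f_j+1-\chi$. Always playing $j$ gives odds $1$, and the outside reward is constant. So properties 1 and 2 hold. Since $\Gamma\ge1$, Jensen's inequality gives
$$
\Big(\frac12\sum_be^{\eta\mathbb E_{\mu_{h,b}}f_j}\Big)^\Gamma\le\frac12\sum_b\mathbb E_{\mu_{h,b}}e^{\Lambda f_j}.
$$
Apply the AM–GM inequality to (C.1) with weights $\gamma^{h-1}/\Gamma$. This proves (C.2) with $\mu=\frac1{2\Gamma}\sum_{h,b}\gamma^{h-1}\mu_{h,b}$.

**Step 3. Part (iii).** Take $n=1$, $\mathcal A=\{0,1\}$, $j\in\{0,1\}^H$ and $r_h^j=\chi\mathbf 1\{a=j_h\}+1-\chi$. Properties 1 and 2 hold as in (ii). Under a uniform $j$, the factors of (C.1) are independent. Each has mean at most $(1+e^{-\eta})/2$, because $e^{\eta x}+e^{\eta(1-x)}\le1+e^\eta$ on $[0,1]$. This gives property 3. ∎

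### C.3 Proof of Theorem 6.3

**Step 1. Construction.** Let $\mathcal Z=\{0,1\}^m$, and let $\psi_1,\dots,\psi_N:\mathcal Z\to\{\pm1\}$ be its nontrivial characters. The states are $s_0$, the points of $\mathcal Z$, and three absorbing states $s_L$, $s_F$ and $s_\emptyset$. The leader earns $1$ per step in $s_L$, and the follower earns $1$ per step in $s_F$. All other rewards are zero. Put $\mathcal A=\mathcal B=\{0,1\}$ and $\xi=\sqrt{\log N/T}\le1$.

With probability $\frac12$, the game moves from $s_0$ to $s_L$ if $b=0$, and to $s_\emptyset$ if $b=1$. Otherwise, in model $j$, it moves to a point $z\in\mathcal Z$ drawn from
$$
2^{-m}\big(1+(-1)^b\xi\psi_j(z)\big).
$$
From $z$, action $a=1$ leads to $s_F$ and action $a=0$ leads to $s_\emptyset$. The class is linear in seven indicators: two for $(s_0,b)$, two for $(\mathcal Z,a)$ and three for the absorbing states.

A policy determines $V_2(z)=(H-2)v(z)$, where $v:\mathcal Z\to[0,1]$ does not depend on $j$. Let $\hat v_j=2^{-m}\sum_zv(z)\psi_j(z)$. Parseval's identity gives $\sum_j\hat v_j^2\le\frac14$. With $\Delta=\eta(H-2)\xi\le1$,
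$$
J_j(\pi)=\tfrac{H-1}2\,\sigma(\Delta\hat v_j).
$$
Playing $a=\mathbf 1\{\psi_j(z)=1\}$ gives $\hat v_j=\frac12$. Hence, in model $j$,
$$
\mathrm{Reg}(T)\ge\frac{(H-1)\Delta}{12}\sum_t\Big(\frac12-\hat v_j^t\Big). \tag{C.3}
$$

**Step 2. Two Changes of Measure.** Let $G_j=\frac4T\sum_t(\hat v_j^t)^2$, so that $\sum_jG_j\le1$. Let $\mathbb P_j$ be the law of the run in model $j$, and $\mathbb P_0$ its law when $\xi=0$. Let $\mathbb Q_j$ be obtained from $\mathbb P_j$ by making the follower's first action in every episode uniform.

The laws $\mathbb Q_j$ and $\mathbb P_0$ differ only in the first transition of each episode. Therefore
$$
\mathbb E_{\mathbb P_0}(d\mathbb Q_j/d\mathbb P_0)^2=(1+\xi^2/2)^T\le\sqrt N .
$$
By Cauchy–Schwarz, $G_j^2\le G_j$ and Jensen's inequality,
$$
\frac1N\sum_j\mathbb E_{\mathbb Q_j}G_j\le\Big(\sqrt N\cdot\frac1N\sum_j\mathbb E_{\mathbb P_0}G_j\Big)^{1/2}\le N^{-1/4}\le\frac18 .
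$$

The laws $\mathbb Q_j$ and $\mathbb P_j$ differ only in the follower's first action. So $\mathrm{KL}(\mathbb Q_j\|\mathbb P_j)\le\Delta^2T\,\mathbb E_{\mathbb Q_j}G_j/32$. Its average over $j$ is at most $\eta^2H^2N^{-1/4}\log N/32\le1/32$. By Pinsker's inequality, the average total variation distance is at most $1/8$. Thus $\frac1N\sum_j\mathbb E_{\mathbb P_j}G_j\le\frac14$.

Finally, $\frac1T\sum_t\hat v_j^t\le\frac12\sqrt{G_j}$. By Jensen's inequality, the mean of the left side under $\mathbb P_j$, averaged over $j$, is at most $\frac14$. By (C.3), the average regret is at least $(H-1)\Delta T/48$, as claimed. ∎

## D Auxiliary Results and Their Proofs

Lemma D.1 and Lemma D.2(a) are standard (Liu et al., 2022; Russo and Van Roy, 2013). We prove them in the form used above.

**Lemma D.1.** With probability at least $1-\delta$, for all $t\le T$, we have $M^*\in\mathcal C^t$ and $\sum_{i<t}D^2(\pi^i,M)\le14\beta$ for every $M\in\mathcal C^t$.

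*Proof.* For a bracket $f$, put $f_i=f(\pi^i,\cdot)$, $p_i=p^{\pi^i,M^*}$, $R_i=f_i(\tau^i)/p_i(\tau^i)$ and $\rho_i=\sum_\tau\sqrt{f_ip_i}$. The products
$$
\prod_{i<t}e^{-1/T}R_i\qquad\text{and}\qquad\prod_{i<t}\sqrt{R_i}\,e^{1-\rho_i}
$$
are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-\delta$ all of them stay below $2\mathcal N/\delta$.

The first product gives $\mathcal L^t(M^*)-\mathcal L^t(M)\le\beta$ for every $M$, so $M^*\in\mathcal C^t$. If $M\in\mathcal C^t$ has bracket $f$, then $\sum_{i<t}\log R_i\ge-\beta$. The second product then gives $\sum_{i<t}(1-\rho_i)\le\frac32\beta$.

Moreover, $\|\sqrt{f_i}-\sqrt{p_i}\|_2^2\le2(1-\rho_i)+2/T$ and $\|\sqrt{f_i}-\sqrt{p^{\pi^i,M}}\|_2^2\le2/T$. Hence $D^2(\pi^i,M)\le4(1-\rho_i)+8/T$, and the sum is at most $6\beta+8\le14\beta$. ∎

**Lemma D.2.**

**(a)** Let $\mathcal G$ be bounded by $1$. If $g_m\in\mathcal G$ and $\sum_{i<m}g_m(x_i)^2\le B$ for all $m\le n$, then
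$$
\sum_{m\le n}g_m(x_m)^2\le1+\dim(\mathcal G,n^{-1/2})(1+B\log n).
$$

**(b)** Let $\mathcal G$ be arbitrary, let $g_1,\dots,g_T\in\mathcal G$, and let $\mu_1,\dots,\mu_T$ be laws of $H$-tuples of points. Put $\mathcal E(i,t)=\mathbb E_{\mu_i}\sum_h\big(g_t(x_h)^2\wedge\epsilon^2\big)$, where $H\epsilon^2\le1$. If $\sum_{i<t}\mathcal E(i,t)\le B$ for all $t$, then
$$
\sum_t\mathcal E(t,t)\lesssim\dim\big(\mathcal G,(HT)^{-1/2}\big)\,\big(B+\log(eT)\big)\log(eHT).
$$

*Proof.* (a) Fix $v\ge1/n$ and open $\lfloor B/v\rfloor+1$ empty lists. Process in order the indices with $g_m(x_m)^2>v$. Append $x_m$ to a list on which $g_m^2$ sums to at most $v$. Such a list exists by the pigeonhole principle.

Every list is an eluder sequence at level $\sqrt v$. So there are at most $(B/v+1)\dim(\mathcal G,n^{-1/2})$ such indices. Integrate this count over $v\in[1/n,1]$. The range $v<1/n$ contributes at most $1$.

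(b) Replacing each $g$ by $\bar g=|g|\wedge\epsilon$ does not increase the eluder dimension. Indeed, a clipped witness at level $a$ forces $a<\epsilon$. Its values at the earlier points are then unclipped, so $g$ is also a witness.

Draw independent tuples $x^i\sim\mu_i$, and let $Z_{i,t}=\sum_h\bar g_t(x_h^i)^2\in[0,1]$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E\exp\sum_{i<t}Z_{i,t}\le e^{2B}$. Hence $\hat B=\max_t\sum_{i<t}Z_{i,t}$ satisfies $\mathbb E\hat B\le2B+\log T$.

Order the $HT$ points by $t$ and then by $h$, and pair $x_h^t$ with $\bar g_t$. Earlier points of the same tuple contribute at most $H\epsilon^2\le1$, so part (a) applies with budget $\hat B+1$. Its bound is linear in the budget, and taking expectations proves the claim. ∎
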